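\documentclass{amsart}
\usepackage{hyperref}
\usepackage{algpseudocode}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\fma}{fma}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\fsqrt}{sqrt}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title[Branch-Free Correct Rounding of the Reciprocal Square Root]
{A Branch-Free Compensation that Correctly Rounds the Reciprocal Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Borges proved that a compensated Newton step gives a weakly rounded reciprocal square root, and conjectured that a nine-operation Halley variant is correctly rounded. Borges, Jeannerod and Muller disproved the conjecture and obtained correct rounding with the help of comparisons. We show that, for an argument in $[1,4)$, nine operations and no comparisons give the correctly rounded result in every precision $p\ge3$. We then give, for $p\geq 8$, a fixed sequence of $24$ additions, multiplications and fused multiply-adds that turns any estimate with about $p/2$ correct bits into the correctly rounded result. The same sequence is correct in all five IEEE 754 rounding modes. It needs no argument reduction and handles every positive finite binary32, binary64 or binary128 input, including the subnormal ones. A variant of the same length rounds $w/\sqrt{x}$ to nearest.
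\end{abstract}

\maketitle

The reciprocal square root is harder to round than a quotient or a square root. In precision $p$, the known bounds allow about $3p$ bits of $1/\sqrt x$ to matter for the rounding, and their reduction to about $2p$ depends on the $abc$ conjecture \cite{CLZ}. Borges \cite{Borges} used the fused multiply-add (FMA) to compensate the naive value $\fsqrt(1/x)$. His Newton compensation takes seven operations in all and is \emph{weakly rounded}, meaning that its relative error is at most $\bu+O(\bu^2)$, where $\bu=2^{-p}$. His Halley compensation takes nine, and he conjectured that it is correctly rounded. The closest work to ours is that of Borges, Jeannerod and Muller \cite{BJM}. They found attainable error bounds and counterexamples for both algorithms. They also gave an algorithm that is correctly rounded independently of the precision, with simpler versions for binary32 and binary64. That algorithm works in round-to-nearest, starts from a correctly rounded division and square root, and chooses its answer by comparisons. Correctly rounded routines also exist for particular formats \cite{CoreMath} and in multiple-precision software \cite{Zimmermann}.

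In this paper we obtain correct rounding from short straight-line programs. They use no comparison, bit manipulation, wider format or list of hard cases. This is useful because branches are an obstacle to vectorizing correctly rounded algorithms (see for example \cite{GMO}). Theorem~\ref{thm:nine} shows that on $[1,4)$ correct rounding can be had for the operation count of the Halley compensation. Four more operations remove the restriction on $x$. Theorem~\ref{thm:step} dispenses with the division, the square root and the assumption of round-to-nearest, and accepts any estimate with about half the bits correct. Theorem~\ref{thm:num} treats $w/\sqrt x$, the form in which the function is used to normalize a vector.

Several ingredients are borrowed. The exact residuals go back to Markstein \cite{Markstein}, and our first algorithm combines them as in \cite{Borges}. Replacing the square of a midpoint by the product of its two neighbors is Tuckerman's test for the square root \cite{Tuckerman}. One-sided estimates are used in final correction methods such as \cite{Dutton}, and rounding both ends of an enclosure is the idea of Ziv's test \cite{Ziv}. What we add is a proof that a residual in working precision decides the rounding of $1/\sqrt x$ exactly, together with a cheap way of acting on that decision by arithmetic alone.

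We consider only radix 2 arithmetic in which every operation, including the FMA, is correctly rounded. Operation counts exclude changes of sign and the computation of constants that depend only on $p$.

\section{Mathematical Preliminaries}

Let $\F$ be the set of radix 2 floating-point numbers of precision $p\ge3$. The exponent range is unbounded except in Section~\ref{sec:range}. Put $\bu=2^{-p}$, and $\ulp(t)=2^{k-p+1}$ for $2^k\le|t|<2^{k+1}$, so that
\[
\bu|t|<\ulp(t)\le2\bu|t|.
\]
The successor of a positive $y\in\F$ is $y^+=y+\ulp(y)$, and $(y+y^+)/2$ is called a \emph{midpoint}. We write $\fl$ for the rounding in force, which is to nearest (with ties to even or away from zero), upward, downward, or toward zero. The sign of a number is $-1$, $0$ or $1$. We use four standard facts.

\begin{itemize}
\item[(F1)] The map $\fl$ is nondecreasing, fixes $\F$, preserves signs and commutes with multiplication by powers of two. For $t\neq0$ we have $|\fl(t)-t|<\ulp(t)$, and $|\fl(t)-t|\le\frac12\ulp(t)$ when rounding to nearest.
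\item[(F2)] Let $\lambda$ be a power of two and $t\in\lambda\Z$. Then $\fl(t)\in\lambda\Z$, and if $|t|\le2^p\lambda$ then $t\in\F$.
\item[(F3)] If $x,v\in\F$ are positive and $h=\fl(xv)$, then $xv-h\in\F$ and $\ulp(h)\ge\ulp(xv)$.
\item[(F4)] If $0<s\le s'\le(1+\bu)s$, then $\fl(s')\in\{\fl(s),\fl(s)^+\}$.
\end{itemize}
For the first part of (F3), apply (F2) with $\lambda=\ulp(x)\ulp(v)$. For (F4), note that consecutive positive elements of $\F$ have ratio greater than $1+\bu$, and hence so do consecutive midpoints. The interval of numbers that round to a given element of $\F$ therefore cannot fit between $s$ and $s'$.

Inside an algorithm every operation is rounded, and $\fma(a,b,c)=\fl(ab+c)$. Other formulas are exact. Throughout, $x\in\F$ is positive and $z=1/\sqrt x$.

\section{Rounding the reciprocal of the square root}

Suppose we know that the floating-point number nearest to $z$ is either $y$ or $y^+$. Put $g=\ulp(y)$ and $m=y+g/2$. We must find the sign of $z-m$, which is the sign of
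\[
1-xm^2=(1-xyy^+)-\frac{xg^2}{4}.
\]
The last term is a floating-point number. The term in parentheses usually is not, but it can be rounded without changing the sign of the difference. We prove this with a general numerator $w$, which will be $1$ until Section~\ref{sec:num}. The exclusion of midpoints is well known \cite{JLMP}.

\begin{lemma}\label{lem:test}
Let $w,x,y\in\F$ be positive, and put
\[
g=\ulp(y),\qquad m=y+g/2,\qquad E=w^2-xyy^+,\qquad\theta=xg^2/4.
\]
Then $w/\sqrt x\ne m$, and both $E-\theta$ and $\fl(E)-\theta$ have the sign of $w/\sqrt x-m$.
\end{lemma}

\begin{proof}
We have $E-\theta=w^2-xm^2$. Write each of $w,x,m$ as an odd integer times a power of two. The odd integer exceeds $2^p$ for $m$ and is less than $2^p$ for $w$. Hence $w^2\ne xm^2$.

Since $\theta\in\F$ and $\fl$ is nondecreasing, it remains to exclude $\fl(E)=\theta$. In that event $0<E<2\theta$. Put $\lambda=\ulp(x)g^2$. The number $xyy^+$ lies in $\lambda\Z$, and
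\[
2^{2p}\ulp(w)^2>w^2>xyy^+\ge2^{3p-3}\lambda .
\]
Thus $\ulp(w)^2>\lambda$, so $w^2$ and $E$ also lie in $\lambda\Z$. As $0<E<xg^2/2<2^p\lambda$, (F2) gives $E=\fl(E)=\theta$, a contradiction.
\end{proof}

Next we must act on the sign of $d=\fl(\fl(E)-\theta)$ without a comparison. An FMA does not round its product. If that product is exactly a midpoint, then the sign of the addend, however small the addend may be, decides the direction of rounding. We therefore look for a fixed midpoint that is a product of two floating-point numbers. Rounding to nearest, define
\[
\mu=\begin{cases}1+\bu&\text{if $p$ is odd},\\1+5\bu&\text{if $p$ is even},\end{cases}
\qquad\qquad\rho=\fl(1/\mu).
\]
Then $1<\mu<4/3$, and $\mu$ is the midpoint of the consecutive floating-point numbers $\mu\pm\bu$. The integer $2^p\mu$ is divisible by $3$, so $\mu/3\in\F$. Moreover $3/4\le\rho\le1$ and $|\mu\rho-1|\le\mu\bu/2<\rho\bu$, which gives
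\begin{equation}\label{eq:rho}
0<(\mu-\bu)\rho<1<(\mu+\bu)\rho<2.
\end{equation}

Finally we need the pair $y,y^+$. To get it we replace the numerator $1$ of the naive algorithm by $1-\bu$. The resulting algorithm has one division, one square root, one addition and six FMAs.

\begin{algorithm} Correctly Rounded Compensation - {\tt rsqrtNearest(x)}
\label{alg:nine}
\hrule
\begin{algorithmic}
\State $r=(1-\bu)/x$
\State $y=\fsqrt(r)$
\State $y'=y+\bu$
\State $\sigma=\fma(-x,r,1)$
\State $\tau=\fma(-y,y',r)$
\State $e=\fma(x,\tau,\sigma)$
\State $d=\fma(-x,\bu^2/4,e)$
\State $a=\fma(24,\mu/3,d)$
\State $y_C=\fma(a,\rho\bu/16,y)$
\end{algorithmic}
\hrule
\end{algorithm}

\subsection{Error Analysis}

\begin{theorem}\label{thm:nine}
Let $p\ge3$ and let rounding be to nearest. For every $x\in\F\cap[1,4)$, Algorithm~\ref{alg:nine} returns $y_C=\fl(1/\sqrt x)$.
\end{theorem}

\begin{proof}
\emph{The two candidates.} Since $1\le x\le4(1-\bu)$, we have $1/4\le r\le1-\bu$. Hence $1/2\le\sqrt r<1-\bu/2$ and $1/2\le y\le1-\bu$. In particular $\ulp(y)=\bu$, $y'=y^+$ and $|y-\sqrt r|\le\bu/2$. The division has relative error at most $\bu$, so
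\begin{equation}\label{eq:xr}
(1-\bu)^2\le xr\le1-\bu^2.
\end{equation}
Thus $(1-\bu)z\le\sqrt r<z$. The upper bound gives $y\le\fl(z)$. The lower bound and $z\le1$ give $z\le y+3\bu/2$. The midpoint following $y^+$ is at least $y+3\bu/2$, and $z$ is not a midpoint by Lemma~\ref{lem:test}. Therefore $\fl(z)\in\{y,y^+\}$.

\emph{The residuals are exact.} If $x<2$ then $x\le2(1-\bu)$ and $r\ge1/2$, so $x\in2\bu\Z$ and $r\in\bu\Z$. If $x\ge2$ then $x\in4\bu\Z$ and $r\in\frac12\bu\Z$. In both cases $1-xr\in2\bu^2\Z$, and $0<1-xr<2\bu$ by \eqref{eq:xr}. By (F2), $\sigma=1-xr$.

Write $y=N\bu$. Because $N(N+1)$ is even, $yy^+\in2\bu^2\Z$. Also $r\in\frac12\bu\Z\subset2\bu^2\Z$. From $(y-\bu/2)^2\le r\le(y+\bu/2)^2$ we get
\[
-2y\bu+\bu^2/4\le r-yy^+\le\bu^2/4.
\]
So (F2) gives $\tau=r-yy^+$. Being a multiple of $2\bu^2$, this number satisfies $-2y\bu<\tau\le0$.

It follows that $e=\fl(E)$, where $E=\sigma+x\tau=1-xyy^+$. By Lemma~\ref{lem:test}, $d$ is nonzero and has the sign of $z-m$, where $m=y+\bu/2$.

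\emph{The selection.} The bounds on $\sigma$ and $\tau$ give $-8\bu(1-\bu)<E<2\bu$, and both endpoints belong to $\F$. As $0<x\bu^2/4<\bu^2$, we obtain $|d|\le8\bu$. The product $24\cdot(\mu/3)=8\mu$ is the midpoint of $8\mu\pm8\bu$. Hence $a=8(\mu-\bu)$ if $z<m$, and $a=8(\mu+\bu)$ if $z>m$. By \eqref{eq:rho}, the number $y+a\rho\bu/16$ lies in $(y,m)$ in the first case and in $(m,y^+)$ in the second. In both cases it rounds to $\fl(z)$.
\end{proof}

Any positive argument can be brought into $[1,4)$ by a power of $4$. We can also avoid this reduction, using a successor formula of the kind studied in \cite{RZBM}. Since $\frac34\ulp(y)\le\frac32\bu y<\frac32\ulp(y)$, rounding to nearest gives
\begin{equation}\label{eq:succ}
\fma(y,3\bu/2,y)=y^+\qquad\text{for all positive }y\in\F.
\end{equation}

\begin{corollary}
For $p\ge3$ and rounding to nearest, a straight-line program of $13$ operations returns $\fl(1/\sqrt x)$ for every positive $x\in\F$.
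\end{corollary}

\begin{proof}
In Algorithm~\ref{alg:nine}, compute $y'$ by \eqref{eq:succ} and put $g=y'-y$. Then use $d=\fma(-x*g,0.25*g,e)$ and $y_C=\fma(a,(\rho/16)*g,y)$. On $[1,4)$ we have $g=\bu$ and nothing changes. Multiplying $x$ by $4^k$ multiplies $r,\tau$ by $4^{-k}$ and $y,y',g,y_C$ by $2^{-k}$, and leaves $\sigma,e,d,a$ unchanged.
\end{proof}

If a comparison is acceptable, the last three lines of Algorithm~\ref{alg:nine} can be replaced by returning $y'$ when $e>x\bu^2/4$ and $y$ otherwise. This leaves one comparison and seven arithmetic operations, the count of the Newton compensation in \cite{Borges}.

\subsection{Numerical Examples}

In binary64 the constants are $\mu/3=3002399751580331\cdot2^{-53}$ and $\rho=1-2^{-53}$.

The Newton compensation fails at $x=4(1-2\bu)$ \cite{Borges}. For this input Algorithm~\ref{alg:nine} finds $r=1/4+\bu/2$, $y=1/2$, $\sigma=4\bu^2$ and $\tau=0$. Then $e=4\bu^2>x\bu^2/4$, and the output is the correctly rounded value $1/2+\bu$. Table~\ref{tab:three} traces all the inputs for $p=3$, where the computation can be followed by hand.

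\begin{table}[!ht]
\begin{center}
\caption{Algorithm~\ref{alg:nine} on all of $\F\cap[1,4)$ for $p=3$.}
\label{tab:three}
\begin{tabular}{cccccccc}
$x$&$r$&$y$&$\sigma$&$\tau$&sign of $d$&$y_C$&$1/\sqrt x$\\
\hline
$1$&$7/8$&$7/8$&$1/8$&$0$&$+$&$1$&$1.000$\\
$5/4$&$3/4$&$7/8$&$1/16$&$-1/8$&$-$&$7/8$&$0.894$\\
$3/2$&$5/8$&$3/4$&$1/16$&$-1/32$&$+$&$7/8$&$0.816$\\
$7/4$&$1/2$&$3/4$&$1/8$&$-5/32$&$-$&$3/4$&$0.756$\\
$2$&$7/16$&$5/8$&$1/8$&$-1/32$&$+$&$3/4$&$0.707$\\
$5/2$&$3/8$&$5/8$&$1/16$&$-3/32$&$-$&$5/8$&$0.632$\\
$3$&$5/16$&$1/2$&$1/16$&$0$&$+$&$5/8$&$0.577$\\
$7/2$&$1/4$&$1/2$&$1/8$&$-1/16$&$-$&$1/2$&$0.535$
\end{tabular}
\end{center}
\end{table}

\subsection{A Square-Root Free Step for Every Rounding Mode}

From now on $p\ge8$ and $x$ is any positive element of $\F$. We are given an estimate $y_0\in\F$, from any source, such that
\begin{equation}\label{eq:seed}
y_0=z(1+\epsilon),\qquad|\epsilon|\le\min\left(\tfrac12\sqrt{\bu},\,2^{-7}\right).
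\end{equation}
The tolerance is $2^{-13}$ in binary32 and $2^{-27.5}$ in binary64. Since $r$ is no longer available, we approximate residuals $c-xvy$ by splitting the product $xv$ with (F3).

\begin{algorithm} Residual - {\tt res(c,x,v,y)}
\label{alg:res}
\hrule
\begin{algorithmic}
\State $h=x*v$
\State $\ell=\fma(x,v,-h)$
\State $t=\fma(-h,y,c)$
\State \Return $\fma(-\ell,y,t)$
\end{algorithmic}
\hrule
\end{algorithm}

The returned value need not be the correctly rounded residual, but it carries the signs that we need.

\begin{lemma}\label{lem:res}
Let $y\in\F$ and $y'\in\{y,y^+\}$ both lie in $[(1-4\bu)z,(1+4\bu)z]$, and let $e=\res(1,x,y',y)$ in any rounding mode. Then $|e|\le15\bu$. If $y'=y$, then $e$ has the sign of $z-y$. If $y'=y^+$, then $e-\theta$ has the sign of $z-m$, with $\theta$ and $m$ as in Lemma~\ref{lem:test}.
\end{lemma}

\begin{proof}
Put $E=1-xyy'$ and $T=1-hy$, so that $E=T-\ell y$. We have $|E|\le9\bu$ and $|\ell y|<2\bu xyy'<3\bu$. Hence $|t|\le12\bu$ and $|e|\le15\bu$.

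Let $\Lambda=\ulp(h)\ulp(y)$. This is a power of two less than $1$, so $T\in\Lambda\Z$. Furthermore
\[
|\ell y|<(2^p-1)\Lambda,\qquad 0<\theta\le\bu^2xy^2<\Lambda.
\]
If $|T|\le2^p\Lambda$, then $t=T$ by (F2) and $e=\fl(E)$. The claims then follow from (F1) and Lemma~\ref{lem:test}. Otherwise $t$ has the sign of $T$ and $|t|\ge2^p\Lambda$. Both $T-\ell y$ and $t-\ell y$ then have the sign of $T$ and magnitude greater than $\Lambda$. So $|e|\ge\Lambda$, and the four numbers $E$, $e$, $E-\theta$, $e-\theta$ have the same sign.
\end{proof}

The two candidates will come from a Newton correction that is biased downward by $\bu/2$.

\begin{lemma}\label{lem:newton}
Assume \eqref{eq:seed} and write $z=y_0(1+\nu)$. In any rounding mode, $\alpha=\res((1-\bu)/2,x,y_0/2,y_0)$ satisfies
\[
|\alpha|<0.01\qquad\text{and}\qquad0.46\,\bu<\nu-\alpha<0.91\,\bu.
\]
\end{lemma}

\begin{proof}
The exact Newton correction is $\bar\nu=(1-xy_0^2)/2=-\epsilon-\epsilon^2/2$, and
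\[
0\le\nu-\bar\nu=\epsilon^2\left(\frac1{1+\epsilon}+\frac12\right)
\le\frac{\bu}{4}\left(\frac{128}{127}+\frac12\right)<0.377\,\bu.
\]
Also $|\bar\nu-\bu/2|\le2^{-7}+2^{-15}+2^{-9}<0.0098$ and $|\ell y_0|<\bu(1+\epsilon)^2<0.004$. A number of magnitude below $2^{-6}$ is rounded with an error below $\bu/64$. Applying this to the last two lines of Algorithm~\ref{alg:res} in turn gives
\[
t=\bar\nu-\bu/2+\ell y_0+\eta_1,\qquad\alpha=\bar\nu-\bu/2+\eta_1+\eta_2,\qquad|\eta_1|,|\eta_2|<\bu/64.
\]
Both claims follow.
\end{proof}

Put $K=2^{p-1}$ and $A=\frac32K+1$. Then $A$ and $A+1$ are consecutive floating-point numbers with midpoint $\frac32(K+1)$. Consequently, for $d\in\F$ with $0<|d|<1/2$,
\begin{equation}\label{eq:bit}
\fma(1.5,K+1,-d)-A=
\begin{cases}
0&\text{to nearest, if }d>0,\\
1&\text{to nearest, if }d<0,\\
1&\text{upward},\\
0&\text{downward or toward zero}.
\end{cases}
\end{equation}
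When rounding to nearest, this bit will select the answer. In a directed mode it will select the candidate at which $\fl$ jumps, and one more residual will tell on which side of that candidate $z$ lies. Thus the program does not need to know the mode. It has $24$ operations, twelve of them inside the three calls to $\res$.

\begin{algorithm} Correctly Rounded Step - {\tt rsqrtStep(x,y0)}
\label{alg:step}
\hrule
\begin{algorithmic}
\State $\alpha=\res((1-\bu)/2,\,x,\,0.5*y_0,\,y_0)$
\State $\beta=\alpha+15\bu/16$
\State $y_1=\fma(y_0,\alpha,y_0)$
\State $y_2=\fma(y_0,\beta,y_0)$
\State $g=y_2-y_1$
\State $e=\res(1,x,y_2,y_1)$
\State $d=\fma(-x*g,\,0.25*g,\,e)$
\State $b=\fma(1.5,K+1,-d)-A$
\State $y_3=\fma(-b,g,y_2)$
\State $e'=\res(1,x,y_3,y_3)$
\State $y_C=\fma(g,e',y_3)$
\end{algorithmic}
\hrule
\end{algorithm}

\begin{theorem}\label{thm:step}
Let $p\ge8$, let $x\in\F$ be positive, and let $y_0\in\F$ satisfy \eqref{eq:seed}. Run in any one of the five rounding modes, Algorithm~\ref{alg:step} returns $1/\sqrt x$ correctly rounded in that mode.
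\end{theorem}

\begin{proof}
Since $|\alpha+15\bu/16|<2^{-6}$, we have $\frac{59}{64}\bu<\beta-\alpha<\frac{61}{64}\bu$. As $0.91<\frac{59}{64}$ and $\frac{61}{64}<0.99<1+\alpha$, Lemma~\ref{lem:newton} gives
\[
y_0(1+\alpha)<z<y_0(1+\beta)<(1+\bu)\,y_0(1+\alpha).
\]
Hence $y_1\le\fl(z)\le y_2$, and $y_2\in\{y_1,y_1^+\}$ by (F4). Both numbers lie in $[(1-4\bu)z,(1+4\bu)z]$. If $y_1=y_2$, then $g=0$ and $y_C=y_3=y_2=\fl(z)$.

Suppose that $y_2=y_1^+$. Then $g=\ulp(y_1)$, and $g$, $xg$ and $g/4$ are computed exactly. By Lemma~\ref{lem:res}, $d=\fl(e-xg^2/4)$ has the sign of $z-(y_1+y_2)/2\neq0$, and $|d|\le16\bu<1/2$. So $b$ is given by \eqref{eq:bit}, with $y_3=y_2$ if $b=0$ and $y_3=y_1$ if $b=1$. By Lemma~\ref{lem:res} again, $ge'$ has the sign of $z-y_3$, and $|ge'|<g/16$. Both neighbors of $y_3$ in $\F$ are at distance at least $g/2$ from it. We now take the modes in turn.

\emph{To nearest.} By \eqref{eq:bit} we already have $y_3=\fl(z)$, and $ge'$ is too small to change it.

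\emph{Upward.} Here $y_3=y_1$. If $z\le y_1$, then $\fl(z)=y_1$, and $e'\le0$ gives $y_C=y_1$. If $z>y_1$, then $\fl(z)=y_2$, and $e'>0$ gives $y_C=y_2$.

\emph{Downward or toward zero.} Here $y_3=y_2$. If $z\ge y_2$, then $\fl(z)=y_2$, and $e'\ge0$ gives $y_C=y_2$. If $z<y_2$, then $\fl(z)=y_1$, and $e'<0$ gives $y_C=y_1$.
\end{proof}

If only rounding to nearest is wanted, one can stop at $y_3$, after $19$ operations.

\subsection{Underflow and Overflow}\label{sec:range}

Algorithm~\ref{alg:step} never forms $1/x$ or $y_0^2$. This keeps its intermediate values away from both ends of the exponent range.

\begin{corollary}
Theorem~\ref{thm:step} holds for every positive finite input in a format with gradual underflow, precision $p\ge8$, largest exponent $L\ge3p+8$ and smallest normal exponent $1-L$. This includes binary32, binary64 and binary128.
\end{corollary}

\begin{proof}
The smallest positive number of the format is $\omega=2^{2-L-p}$, and
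\[
2^{-(L+1)/2}<z\le2^{(L+p-2)/2}.
\]
Run the algorithm with unbounded exponents. It suffices to show that the exact result of each operation is at most $2^L$ in magnitude, and is either in the normal range or a multiple of $\omega$. The format then rounds it as $\F$ does.

All these results are at most $\max(2z,2/z,2^p)\le2^L$ in magnitude. Those defining $y_1,y_2,y_3,y_C$ lie in $[z/2,2z]$, which is in the normal range. For the others, put $\xi=\ulp(x)>\bu x$ and $\zeta=\ulp(z)/8>\bu z/8$, with $\ulp$ as defined for $\F$. The numbers $y_0,\dots,y_3$ exceed $z/2$, so they are multiples of $4\zeta$. It follows from (F2) that the exact results defining
\begin{itemize}
\item $y_0/2$, $g$ and $g/4$ are multiples of $\zeta>2^{-p-3-(L+1)/2}$;
\item $xg$ and each $h$ and $\ell$ are multiples of $\xi\zeta>\bu^2/(8z)\ge2^{-2-(5p+L)/2}$;
\item all remaining quantities are multiples of $\xi\zeta^2>2^{-3p-6}$.
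\end{itemize}
In the last item we use that the additive constants and $\frac32(K+1)$ are multiples of $\bu/16\ge\xi\zeta^2$. When $L\ge3p+8$, each of the powers of two $\zeta$, $\xi\zeta$, $\xi\zeta^2$ is at least $\omega$.
\end{proof}

For $p\ge10$ the computed value of $1/\fsqrt(x)$ satisfies \eqref{eq:seed} in every mode, since its relative error is below $4\bu/(1-2\bu)$. It cannot underflow or overflow in these formats. With this estimate we get a complete routine of $26$ operations for all positive finite inputs and all rounding modes.

\subsection{Developing a Variant with a Numerator}\label{sec:num}

Multiplying $\fl(z)$ by $w$ does not in general round $w/\sqrt x$ correctly, and this function does have inputs for which about $3p$ bits matter. For example, if $6$ divides $p$ then $9$ divides $K+4$. In that case $w=(K+3)/K$ and $x=(K+4)/(9K)$ are in $\F$, the number $m=3(K+1)/K$ is a midpoint, and $w^2-xm^2=-4/K^3=-32\bu^3$.

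Our method still applies if we split $w^2$ as well as $xy^+$. We take $1\le w<2$, to which any nonzero numerator reduces by a sign and a power of two. The algorithm again has $24$ operations.

\begin{algorithm} Division by a Square Root - {\tt divSqrtStep(w,x,y0)}
\label{alg:num}
\hrule
\begin{algorithmic}
\State $\alpha=\res((1-\bu)/2,\,x,\,0.5*y_0,\,y_0)$
\State $q=w*y_0$;\quad $q'=\fma(w,y_0,-q)$
\State $v=\fma(q,\alpha,q')$;\quad $y=q+v$
\State $y'=\fma(y,3\bu/2,y)$;\quad $g=y'-y$
\State $s=w*w$;\quad $s'=\fma(w,w,-s)$
\State $h=x*y'$;\quad $\ell=\fma(x,y',-h)$
\State $t_0=\fma(-h,y,s)$;\quad $t=t_0+s'$
\State $e=\fma(-\ell,y,t)$
\State $d=\fma(-x*g,\,0.25*g,\,e)$
\State $b=\fma(1.5,K+1,-d)-A$
\State $y_C=\fma(-b,g,y')$
\end{algorithmic}
\hrule
\end{algorithm}

\begin{theorem}\label{thm:num}
Let $p\ge8$ and let rounding be to nearest. If $w\in\F\cap[1,2)$, $x\in\F$ is positive and $y_0\in\F$ satisfies \eqref{eq:seed}, then Algorithm~\ref{alg:num} returns $y_C=\fl(w/\sqrt x)$.
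\end{theorem}

\begin{proof}
\emph{The two candidates.} Put $Q=wy_0=q+q'$ and $Z=w/\sqrt x=Q(1+\nu)$. Since $|q'|\le\bu Q$ and $|\alpha|<0.01$, the sum $S=q+v$ satisfies
\[
|S-Q(1+\alpha)|\le|q'\alpha|+\bu|q\alpha+q'|<0.03\,\bu Q.
\]
Lemma~\ref{lem:newton} gives $0<Z-S<0.94\,\bu Q$ and $S>0.98\,Q$. So $S<Z<(1+\bu)S$, and $\fl(Z)\in\{y,y^+\}$ by (F4). By \eqref{eq:succ}, $y'=y^+$ and $g=\ulp(y)$. Both $y$ and $y'$ lie in $[(1-4\bu)Z,(1+4\bu)Z]$.

\emph{The size of $d$.} Take $E,\theta,m$ from Lemma~\ref{lem:test}, and put
\[
T_0=s-hy,\qquad T=T_0+s'=w^2-hy,\qquad\text{so that}\quad E=T-\ell y.
\]
The magnitudes of $E$, $\ell y$, $s'$ and $\theta$ are at most $9$, $2$, $1$ and $1$ times $\bu w^2$, respectively. Hence $|T_0|\le12\bu w^2$. Following the four roundings that produce $t_0,t,e,d$, we find $|d|\le16(1+\bu)^4\bu w^2<1/2$. By \eqref{eq:bit} and Lemma~\ref{lem:test}, it now suffices to show that $e-\theta$ has the sign of $E-\theta$.

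\emph{The sign of $d$.} Let $\Lambda=\ulp(h)g$. Since $xg\le2\bu xy<2\ulp(h)$, we have $\theta<\Lambda/2$. For the rest of the proof we measure $w^2,s,s',hy,\ell y,T_0,T,t_0,t,E,e,\theta$ in units of $\Lambda$. This does not affect rounding, because $\Lambda$ is a power of two. In these units $hy$ is an integer, and
\[
K^2\le hy\le(2K-1)^2,\qquad|\ell y|\le K-\tfrac12,\qquad0<\theta<\tfrac12.
\]
As $w^2$ is within a factor of two of $hy$, we have $K^2/2\le w^2<8K^2$. So $s$ and $T_0$ are integers and $|s'|\le2K$. If $w^2<4K^2$, then $|s'|\le K$. By (F2), $t_0=T_0$ unless $|T_0|>2K$. There are three cases.

Suppose first that $-K+\frac12\le T\le K$. Then $(2K-1)^2/4<w^2<4K^2$. The upper bound gives $|T_0|\le2K$, so $t_0=T_0$. Write $w^2=W^2\lambda$, where $W\le2K-1$ is a positive integer and $\lambda$ is a power of two. The lower bound forces $\lambda\ge1/2$. Thus $T\in\frac12\Z$ and $|T|\le K$, so $t=T$ by (F2). Hence $e=\fl(E)$, and Lemma~\ref{lem:test} applies.

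Suppose next that $T>K$. We claim that $t_0+s'\ge K$. If $w^2<4K^2$, then $|s'|\le K$ and $T_0>0$. Either $t_0=T_0$ or $t_0\ge2K$, and each alternative gives the claim. If $w^2\ge4K^2$, then $T_0\ge4K^2-(2K-1)^2=4K-1$. Since $4K-2\in\F$, we get $t_0+s'\ge(4K-2)-2K\ge K$. The claim gives $t\ge K$. So $e$ and $E$ are both at least $1/2$, which exceeds $\theta$.

Suppose finally that $T<-K+\frac12$. Then $w^2<4K^2$, so $|s'|\le K$ and $T_0<1/2$. Either $t_0=T_0$ or $t_0\le-2K$, and each alternative gives $t_0+s'\le-K+\frac12$. Since $-K+\frac12\in\F$, we get $t\le-K+\frac12$. So $e$ and $E$ are both at most $0$, which is less than $\theta$.
\end{proof}

\section{Conclusions}

Although the Halley compensation of \cite{Borges} is not correctly rounded, a different compensation of the same length is, on $[1,4)$ and in every precision $p\ge3$. The reason is that the residual $1-xyy^+$ is representable whenever rounding it could affect the decision. The same observation gives a step that correctly rounds any half-precision estimate, in every rounding mode and over the whole range of binary32, binary64 and binary128, with no division, square root or comparison. It also gives $w/\sqrt x$, for which we have treated only rounding to nearest and unbounded exponents. Our cost figures are operation counts and not timings, and we do not know whether they are the smallest possible.

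\end{document}
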